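# A Universal Toeplitz Quadratic Program and Its Explicit Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which functions occur as explicit solutions of infinite-dimensional quadratic programming (QP) problems with Toeplitz couplings. For given numbers of parameters and outputs, one rational block bidiagonal Toeplitz constraint operator on the half-line is constructed. Changing the right-hand side at a single node turns its feasible set into a scaled copy of any compact convex set of the given dimension. All feasible points have the same active constraints, and these form an onto operator.

On compact sets interior to the feasible parameter range, such an operator reproduces any finite number of solution coordinates of any QP with positive definite cost and affinely parametrized right-hand side. Every Lipschitz map occurs, and on an interval the solution paths are exactly the curves of Sobolev class $H^1$. Surjectivity of the active rows therefore does not make the solution affine on a critical region. We also characterize, up to computable constants, the reduced costs of rational Toeplitz problems that are bounded on their domains, and show that spatial truncation may have no computable error bound.

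## I. INTRODUCTION

The solution of a strictly convex finite-dimensional QP is a piecewise affine function of the right-hand side of its constraints. This fact underlies explicit model predictive control [2]. It extends to infinite-horizon regulation when the origin is interior to the constraints, because the constraints eventually become inactive [3]. Unconstrained spatially invariant problems also have a finite description, given by the Fourier transform [4].

In [1], Motee and Jadbabaie studied QP problems on $\ell_2$ with spatially decaying couplings. Their Theorem 4 states that the solution is affine, with a decaying kernel, on each set of parameters where a fixed collection of constraints is active and forms an onto operator. They also single out Toeplitz couplings as the numerically tractable case. In [5], exponential decay of sensitivity was proved for regular nonlinear programs on finite graphs. These works ask how strongly the solution depends on distant data. We ask a different question: *which functions of the data at one node can the solution of a Toeplitz QP be?*

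Inverse questions of this kind have been studied without spatial structure. In [6], every continuous feedback law is obtained from a parametric convex program, and in [7] continuous piecewise affine maps are obtained from finite parametric programs. There the program is built from the target function. In [8] and [9], repeated folding approximates the disc and the function $\theta^2$ with exponential accuracy. Piecewise affine maps are known to simulate Turing machines [10], [11]. Hardness of reachability with polytopic inputs is shown in [12], and undecidability of stability for linear model predictive control in [13]. In [14], solutions of finite linear programs are shown not to be computable from real coefficients. To our knowledge, the solution maps of Toeplitz problems have not been characterized.

We show that Toeplitz structure places no restriction on the solution at a node, on compact sets interior to the feasible parameter range. Every compact convex set in $\mathbb R^d$ is an intersection of countably many half-spaces. We generate all these half-spaces from two fixed matrices and finitely many numbers, while keeping the active rows onto and the cost isotropic (Theorem 1). This gives exact descriptions of solution maps (Theorem 2) and of reduced costs that are bounded on their domains (Theorem 3). It also shows that Theorem 4(a) of [1] needs an additional hypothesis, and we supply a sufficient one.

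Sections II and III fix notation and state the problem. Section IV converts a class of recursions into Toeplitz inequalities. Section V builds a universal recursion, which is applied to the QP in Section VI.

## II. PRELIMINARIES

For a countable spatial domain $\mathbb G$, the space $\ell_2$ consists of the square-summable sequences $x=(x_k)_{k\in\mathbb G}$ of finite-dimensional vectors. Its norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $\|\cdot\|_\infty$ is the largest absolute entry or the induced matrix norm. Superscripts index entries. Inequalities and positive parts $(\cdot)^+$ are entrywise, and $\mathbf 1$ is the vector of ones.

Unless stated otherwise, $\mathbb G=\mathbb N=\{0,1,\dots\}$, and all sequences vanish at $k=-1$. We put $\delta_0=1$ and $\delta_k=0$ for $k\ne0$. The vector $\pi_dx$ consists of the first $d$ entries of $x_0$. On other domains, node $0$ is any distinguished node. An operator is *Toeplitz* if its $(k,i)$ block depends only on $k-i$.

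We use standard notions from computable analysis [15].

*Definition 1:* A real number is *computable* if an algorithm approximates it to any requested accuracy. A Lipschitz map on a cube is computable if one algorithm does this for its values at all rational points. A set is *effectively open* if it is the union of a computably enumerable family of open rational boxes. Its complement is *effectively closed*. A function $F$ is *lower semicomputable* if $\{(z,s):s<F(z)\}$ is effectively open.

Preimages of effectively open sets under rational polynomial maps are effectively open. The supremum of a sequence of quadratic polynomials with uniformly computable coefficients is lower semicomputable.

We also use the fact that the square root of a nonnegative quadratic polynomial is convex, as one sees by restricting it to lines.

## III. PROBLEM SETUP

We consider the problem of [1],

$$\min_{x\in\ell_2}\ J(x)=\tfrac12\langle x,\mathcal Px\rangle+\langle c,x\rangle\quad\text{subject to}\quad \mathcal Gx\le b. \tag{1}$$

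Here $b,c\in\ell_2$, the operators are bounded, and $\mathcal P=\mathcal P^*\succeq\alpha\mathcal I$ for some $\alpha>0$. A feasible problem has a unique solution $\bar x$.

If $b=b(\theta)$ is affine in $\theta\in\mathbb R^m$, we call $\theta\mapsto\pi_d\bar x(\theta)$ the *solution map*. For fixed $b$, the *reduced cost* is

$$F(z)=\inf\{J(x):\mathcal Gx\le b,\ \pi_dx=z\}.$$

A *rational Toeplitz problem* has banded Toeplitz operators with rational entries and finitely supported rational $b$ and $c$.

Suppose that the active rows $\tilde{\mathcal G}$ form an onto operator, with right-hand side $\tilde b$. The affine formula of [1] is

$$\bar x=\mathcal P^{-1}\tilde{\mathcal G}^*(\tilde{\mathcal G}\mathcal P^{-1}\tilde{\mathcal G}^*)^{-1}(\tilde b+\tilde{\mathcal G}\mathcal P^{-1}c)-\mathcal P^{-1}c. \tag{2}$$

Its right side is the minimizer of $J$ subject to $\tilde{\mathcal G}x=\tilde b$.

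The constraints that we construct have the form

$$(\mathcal Gx)_k=G_0x_k+G_1x_{k-1}\le b_0\delta_k,\qquad k\ge0. \tag{3}$$

They couple only neighboring nodes, so $\mathcal G$ is spatially decaying in the sense of [1] at every exponential rate.

## IV. GUARDED RECURSIONS

Writing an equation as two inequalities produces dependent active rows. This section gives another way to impose equations, including conditional ones.

### A. Definitions

A *form* in a sequence $w$ is an expression

$$E_k=\langle a,w_k\rangle+\langle a',w_{k-1}\rangle+a''+e\,\delta_k$$

with $a,a',a''$ rational and $e$ real. We call $a$ its *leading part* and $e$ its *datum*. A *guard* is a form with zero leading part. A *rule* is a requirement, imposed for all $k\ge0$, of one of the types

$$\chi_k=1\ \Rightarrow\ E_k\ge0,\qquad\qquad \chi_k=1\ \Rightarrow\ E_k=0,$$

where $\chi$ is a guard. If no guard is mentioned, then $\chi\equiv1$.

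*Definition 2:* A *guarded recursion* is a finite ordered list of rules in which each guard takes only the values $0$ and $1$ on every bounded sequence obeying the preceding rules. A *run* is a bounded sequence obeying all the rules. A rule is *tight* at $k$ if $\chi_k=1$ and $E_k=0$. A run is *regular* if, at every $k$, the forms $E$ of the tight rules have linearly independent leading parts.

### B. Reduction to Toeplitz Inequalities

*Lemma 1:* Let $\lambda>1$. If $\Delta_{-1}=0$, $\Delta_k\ge\lambda\Delta_{k-1}$ for $k\ge0$, and $\Delta$ is bounded, then $\Delta\equiv0$.

*Proof:* By induction $\Delta_k\ge0$. A positive term would force geometric growth. ■

*Lemma 2:* Fix a list of rules, leaving its data unspecified, and an integer $\Lambda\ge1$. There are a rational $\rho\in(0,1)$, rational matrices $G_0,G_1$, and a rational affine map from the data to $b_0$ with the following properties whenever the list is a guarded recursion.

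(a) Every solution of (3) has the form $x_k=\rho^k(w_k,1,0)$ for a run $w$.

(b) If $w$ is a regular run, and its entries and the data are bounded by $\Lambda$ in absolute value, then this $x$ solves (3). Its active set is determined by the guard values and the tight rules, and the active rows form an onto operator.

*Proof:* Add scalar variables $h_k$ and $s^0_k$, and a variable $s^i_k$ for the $i$th equation rule. Impose

$$h_k\le h_{k-1}+\delta_k,\qquad s^0_k-2s^0_{k-1}\ge h_{k-1}+\delta_k-h_k, \tag{4}$$

$$|w^j_k|\le(\Lambda+1)h_k,\qquad |s^i_k|\le h_k\qquad\text{for all }j\text{ and all }i\ge0. \tag{5}$$

Choose an integer $\Gamma$ that exceeds every $|E_k|$ whenever the entries and data are bounded by $\Lambda$. For every rule impose

$$E_k\ge-\Gamma(1-\chi_k). \tag{6}$$

For the $i$th equation rule also impose

$$s^i_k-2s^i_{k-1}\ge E_k-\Gamma(1-\chi_k),\qquad s^i_k-2s^i_{k-1}\ge-\chi_k. \tag{7}$$

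In (6) and (7), multiply the constant terms by $h_k$ and leave the multiples of $\delta_k$ unchanged. For $W_k=(w_k,h_k,s_k)$, the system now reads $H_0W_k+H_1W_{k-1}\le b_0\delta_k$. The substitution $x_k=\rho^kW_k$ gives (3) with $G_0=H_0$ and $G_1=\rho H_1$.

(a) By (4) and (5), $0\le h_k\le1$, so $W$ is bounded. Lemma 1 gives $s^0\equiv0$, and hence $h_k=1$ for all $k\ge0$.

Now take the rules in order. The current guard is binary because the preceding rules hold. An inequality rule follows from (6). For an equation rule, (6) and (7) give $s^i_k\ge2s^i_{k-1}$ for either value of the guard. Thus $s^i\equiv0$, and so $E_k=0$ whenever $\chi_k=1$.

(b) Substitution shows that $x$ is feasible and that its active rows at node $k$ are exactly these:

- both rows of (4);
- row (6) for each tight rule;
- for each equation rule, the first row of (7) if $\chi_k=1$, and the second if $\chi_k=0$.

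Each $s^i_k$ occurs in exactly one of these rows. The remaining rows are the first row of (4), whose only variable at node $k$ is $h_k$, and the rows (6), whose $w_k$-parts are independent by regularity. Therefore the active rows of $H_0$ are independent at every node.

There are finitely many sets of independent rows of $H_0$, so they have right inverses with a common norm bound $B$. Choose $\rho$ with $\rho B\|H_1\|<1$. The active operator is the sum of a block diagonal operator with a right inverse of norm at most $B$ and an operator of norm less than $1/B$. A Neumann series shows that it is onto. ■

## V. FORMULATION OF A UNIVERSAL RECURSION

The recursion has three parts. The first reads a sequence of signs from two numbers at node $0$. The second turns the signs into instructions. The third executes the instructions on a vector.

### A. Reading a Sequence

For $\sigma\in\{-1,1\}^{\mathbb N}$, put $\omega=2\sum_{k\ge0}4^{-k}\sigma_k$ and consider the rules

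$$\begin{aligned}&-1\le u_k\le1, &&\xi_k=4\xi_{k-1}-2u_k+\omega\delta_k,\\ &a_k\ge\pm(\xi_k+u_k), &&q_k=16q_{k-1}-4a_k+\omega^2\delta_k.\end{aligned} \tag{8}$$

The variable $q_k$ tracks $\xi_k^2$ by a linear recursion, in the spirit of the folding identities behind [8], [9].

*Lemma 3:* The rules (8) have exactly one run. It is regular, its entries are bounded by $2$, and $u=\sigma$. It is computable if $\sigma$ is.

*Proof:* Put $\hat\xi_k=4\xi_{k-1}+\omega\delta_k=\xi_k+2u_k$ and $\Delta_k=\xi_k^2-q_k$. Expanding $\hat\xi_k^2$ in both ways gives

$$\Delta_k-16\Delta_{k-1}=4\big(a_k-u_k(\xi_k+u_k)\big)\ge0.$$

By Lemma 1, $q_k=\xi_k^2$ and $a_k=u_k(\hat\xi_k-u_k)=|\hat\xi_k-u_k|$. Hence $u_k=\operatorname{sign}\hat\xi_k$ whenever $|\hat\xi_k|>1$.

The number $2\sum_{i\ge0}4^{-i}\sigma_{k+i}$ lies within $2/3$ of $2\sigma_k$. By induction, it equals $\hat\xi_k$, and $u_k=\sigma_k$. This determines the run, and the resulting values satisfy (8).

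Since $|\xi_k|\le2/3$, we have $\xi_k+u_k\neq0$. So exactly one bound on $u_k$ and one on $a_k$ are tight. The tight rules are triangular in the order $u,\xi,a,q$. ■

### B. Simulating a Machine

A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$, initially zero. At each step it reads a symbol $\iota\in\{-1,1\}$. Depending on this symbol, its state, and which counters vanish, it selects a new state and changes each counter by at most one. It runs forever.

The next lemma is a version of the classical piecewise affine simulation [10], [11]. Properties (b) and (c) are what we need for regularity.

*Lemma 4:* The configurations of a counter machine can be encoded by a bounded set of rational vectors $\gamma$, so that the initial configuration is $0$ and the indicator of each state is a rational affine function of $\gamma$. Moreover, there are rational matrices $L,A,C$ and vectors $\beta_0,\beta_1,\beta_2$, with $L$ strictly lower triangular and $\|L^T\|_\infty\le1/6$, such that for every encoded $\gamma$ and $\iota=\pm1$, the unique solution of

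$$n=\phi^+,\qquad \phi=Ln+A\gamma+\beta_0+\iota\beta_1$$

has the following properties.

(a) $Cn+\beta_2$ encodes the next configuration.

(b) No entry of $\phi$ is zero.

(c) $C(I-DL)^{-1}DA$ is invertible, where $D$ is the diagonal $0/1$ matrix marking the positive entries of $\phi$.

*Proof:* See the appendix. ■

The equation $n=\phi^+$ is not convex. We impose it through the optimality conditions of a discounted linear program, namely primal feasibility, dual feasibility, and zero duality gap.

Choose a rational $\lambda>1$ with $\|C^TA^T\|_\infty\le\lambda/6$. Write

$$\iota_k=u_{k-1}+\delta_k,\qquad \phi_k=Ln_k+A\gamma_{k-1}+\beta_0+\iota_k\beta_1,\qquad \psi_k=\mathbf 1+L^Ty_k+C^T\mu_k.$$

Append to (8) the rules

$$n_k\ge0,\qquad n_k\ge\phi_k,\qquad \gamma_k=Cn_k+\beta_2,\qquad 0\le y_k\le\psi_k, \tag{9}$$

$$\lambda\mu_{k-1}=A^Ty_k, \tag{10}$$

$$r_k=\lambda r_{k-1}+\langle\mathbf 1,n_k\rangle-\langle\beta_0\pm\beta_1,y_k\rangle-\langle\beta_2,\mu_k\rangle. \tag{11}$$

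The guard of (10) is $1-\delta_k$. The two rules (11) have the guards $(1\pm\iota_k)/2$, which are binary by Lemma 3.

*Lemma 5:* The rules (8)–(11) have exactly one run. It is regular, it is bounded independently of $\sigma$, and it is computable if $\sigma$ is. The vector $\gamma_{k-1}$ encodes the configuration after $k$ steps on the input $1,\sigma_0,\sigma_1,\dots$.

*Proof:* Put $\Delta_k=r_k+\langle\mu_k,\gamma_k\rangle$. From (9)–(11),

$$\Delta_k-\lambda\Delta_{k-1}=\langle y_k,n_k-\phi_k\rangle+\langle n_k,\psi_k-y_k\rangle\ge0. \tag{12}$$

At $k=0$ this uses $\gamma_{-1}=0$ in place of (10). By Lemma 1, every product of entries in (12) vanishes.

By (10), $\psi=\mathbf 1+\mathcal Ty$, where

$$(\mathcal Ty)_k=L^Ty_k+\lambda^{-1}C^TA^Ty_{k+1},\qquad\|\mathcal T\|_\infty\le1/3.$$

Since $y$ is bounded and $0\le y\le\psi$, we get $\|y\|_\infty\le3/2$ and $\psi\ge\frac12\mathbf 1$. So at least one of $y_k^j$ and $\psi_k^j-y_k^j$ is positive. It follows that $n_k^j=\phi_k^j$ or $n_k^j=0$, that is, $n_k=\phi_k^+$. By Lemma 4(a), $\gamma$ follows the machine.

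Let $D_k$ be the corresponding matrices from Lemma 4(c). Lemma 4(b) and the vanishing of the products give

$$y_k=D_k(\mathbf 1+\mathcal Ty)_k. \tag{13}$$

This is a contraction on bounded sequences. It determines $y$, and then $\mu_k=\lambda^{-1}A^Ty_{k+1}$ and $r_k=-\langle\mu_k,\gamma_k\rangle$.

Conversely, the fixed point of (13) has $\|y\|_\infty\le3/2$ and $\psi\ge\frac12\mathbf 1$, so these values obey all the rules. They are bounded independently of $\sigma$. Iterating (13) computes them with geometric error, using finitely many $D_k$ for each requested entry and accuracy.

The tight rules in (9) are $n_k=D_k\phi_k$, the equation for $\gamma_k$, and $y_k=D_k\psi_k$. All tight rules together are block triangular in the order $(u,\xi,a,q)$, $n$, $\gamma$, $(y,\mu)$, $r$. The block for $n$ is $I-D_kL$, which is invertible, so only the block for $(y,\mu)$ needs checking. For $k\ge1$ it is square, and a vector in its kernel satisfies

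$$y=(I-D_kL^T)^{-1}D_kC^T\mu,\qquad 0=A^Ty=\big(C(I-D_kL)^{-1}D_kA\big)^T\mu.$$

By Lemma 4(c), $\mu=0$ and $y=0$. For $k=0$ the rows (10) are absent, and invertibility of $I-D_0L^T$ suffices. ■

### C. Executing Instructions

Fix $m\ge0$ and $d\ge1$, and put $N=d+m+1$. For $1\le i<N$, let $R_i$ rotate coordinates $i,i+1$ of $\mathbb R^N$ through the angle with cosine $3/5$ and sine $4/5$. Let $\mathbb H$ be the group generated by these rational matrices.

The angle is an irrational multiple of $\pi$, because $(3+4\sqrt{-1})/5$ is not an algebraic integer. The closure of $\mathbb H$ thus contains all rotations in these planes, and so equals $SO(N)$. In particular, the first rows of the elements of $\mathbb H$ are dense in the unit sphere.

The *instructions* are the matrices $R_i^{\pm1}$ and the symbols *idle* and *test*. The last two act as the identity matrix.

We fix one counter machine in which every state except the initial one carries an instruction. The initial state is never revisited. The machine skips its first symbol and then proceeds as follows.

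- If $\sigma_0=1$, it decodes the subsequent blocks of a fixed length as instructions. After each block it passes through a state carrying that instruction.
- If $\sigma_0=-1$, it counts the number $j$ of symbols $1$ before the next $-1$. It then ignores its input and simulates the $j$th Turing machine. Whenever that machine prints an instruction, it passes through a state carrying it.

All other noninitial states carry *idle*. Such a machine exists because counter machines simulate Turing machines [16].

Up to inserted idle steps, every infinite sequence of instructions is produced by some $\sigma$. Every computable one is produced by an eventually constant $\sigma$, for which $\omega$ is rational.

Finally, add a variable $v_k\in\mathbb R^N$ and the rules

$$\begin{aligned}&\delta_k=1 &&\Rightarrow\ (v_k^{d+1},\dots,v_k^N)=(\theta\delta_k,1),\\ &\text{the instruction of }\gamma_{k-1}\text{ acts as }R &&\Rightarrow\ v_k=Rv_{k-1},\\ &\text{the instruction of }\gamma_{k-1}\text{ is test} &&\Rightarrow\ v_k^1\le0.\end{aligned} \tag{14}$$

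The guards in the last two lines are affine in $\gamma_{k-1}$. They are binary by Lemma 5, and they vanish at $k=0$. Hence (8)–(11) and (14) form a guarded recursion. Its only variable data are $\omega$, $\omega^2$ and $\theta$. We list $v$ first among its variables.

## VI. ANALYSIS OF THE TOEPLITZ QUADRATIC PROGRAM

We can now state the main result. For $K\subset\mathbb R^d\times\mathbb R^m$, write $K_\theta=\{z:(z,\theta)\in K\}$.

*Theorem 1:* Let $m\ge0$ and $d\ge1$. There are rational matrices $G_0,G_1,S$ and a rational $\nu>0$ with the following property. For every nonempty compact convex $K\subset\mathbb R^d\times\mathbb R^m$, there are a vector $b^K$ and a number $\kappa$ such that the constraints (3) with $b_0=b^K+S\theta$ satisfy:

(a) For every $\theta$, the map $\pi_d$ is a bijection from the feasible set onto $K_\theta$, and every feasible $x$ has

$$\|x\|^2=\nu\big(|\pi_dx|^2+|\theta|^2\big)+\kappa.$$

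(b) The active set is the same for all $\theta$ and all feasible $x$. Its rows form an onto operator.

(c) If $K$ is effectively closed, then $b^K$ can be chosen rational, with $\kappa$ computable.

*Proof:* Multiplying $b_0$ by a positive integer scales the feasible set by that integer and preserves active sets. We may therefore assume that $K$ lies in the unit ball.

Call $R\in\mathbb H$ *valid* if the first entry of $R(z,\theta,1)$ is strictly negative for all $(z,\theta)\in K$. If $(z',\theta')\notin K$, strict separation gives a unit vector whose inner product is negative on $K\times\{1\}$ and positive at $(z',\theta',1)$. By compactness these are open conditions, so the first row of some $R\in\mathbb H$ satisfies them. Thus

$$K=\{(z,\theta):\ (R(z,\theta,1))^1\le0\ \text{ for all valid }R\}. \tag{15}$$

Enumerate the valid $R$. For each one, write instructions that apply $R$, then *test*, then instructions that apply $R^{-1}$. Choose $\sigma$ producing this sequence.

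By Lemma 5, a run of the recursion of Section V is determined by $v_0=(z,\theta,1)$. By (15), it exists exactly when $(z,\theta)\in K$.

Validity is a strict inequality, so no test is ever tight. The tight rules in (14) are its first line at $k=0$ and one vector equation at each $k\ge1$. Hence every run is regular, and the guard values and tight rules depend only on $\sigma$. Whenever a run exists, it and the data are bounded by a constant $\Lambda$ independent of $K$.

Lemma 2 now gives the bijection and (b). Since $|v_k|=|v_0|$ and all other variables depend only on $\sigma$, the norm identity holds with $\nu=(1-\rho^2)^{-1}$.

For (c), observe that $R$ is valid exactly when the compact rational polytope

$$\{(z,\theta)\in[-1,1]^{d+m}:(R(z,\theta,1))^1\ge0\}$$

is covered by finitely many of the boxes enumerating the complement of $K$. For each finite family of boxes, this is decidable. So the valid $R$ are computably enumerable, and $\sigma$ can be chosen eventually constant. Then $\omega$ and $b^K$ are rational. The number $\kappa$ is a geometrically weighted sum of bounded, uniformly computable terms, so it is computable. ■

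*Remark 1:* The same matrices can be used on $\ell_2(\mathbb Z)$. By (4) and (5), the $h$-entry of $x$ satisfies $0\le x^h_k\le\rho x^h_{k-1}$ for $k<0$. Being bounded, it vanishes there, and (5) gives $x_k=0$ for $k<0$. Thus (a) and (c) also hold for a translation invariant operator. Surjectivity in (b) is asserted only on the half-line.

We next characterize solution maps.

*Theorem 2:* Let $\Theta\subset\mathbb R^m$ be nonempty and compact, and let $f:\Theta\to\mathbb R^d$. The following are equivalent.

(i) $f$ is the solution map on $\Theta$ of some problem (1), on any countable spatial domain, that is feasible for all $\theta$ in a neighborhood of $\Theta$.

(ii) There are bounded functions $V:\Theta\to\mathbb R$ and $p:\Theta\to\mathbb R^m$ such that, for all $\theta,\eta\in\Theta$,

$$|f(\theta)-f(\eta)|^2\le V(\theta)-V(\eta)-\langle p(\eta),\theta-\eta\rangle. \tag{16}$$

(iii) Statement (i) holds with $\mathcal P=\mathcal I$, $c=0$, and the constraints of Theorem 1 for the dimensions $m$ and $d+1$. In particular, the active set is constant on $\Theta$ and its rows form an onto operator.

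*Proof:* Clearly (iii) implies (i).

Assume (i). The optimal value $V$ is convex and finite near $\Theta$. It is therefore bounded on $\Theta$ and has bounded subgradients $p$ there. The pair $(\bar x(\eta),\eta)$ minimizes $J(x)-\langle p(\eta),\theta\rangle$ over the convex set $\{(x,\theta):\mathcal Gx\le b(\theta)\}$. Expanding this quadratic about its minimizer gives

$$V(\theta)-V(\eta)-\langle p(\eta),\theta-\eta\rangle\ge\tfrac\alpha2\|\bar x(\theta)-\bar x(\eta)\|^2.$$

Multiplying $V$ and $p$ by $2/\alpha$ gives (ii).

Assume (ii), which implies that $f$ is bounded. Put

$$Q(z,\theta)=\sup_{\eta\in\Theta}\big\{V(\eta)+\langle p(\eta),\theta-\eta\rangle+|z-f(\eta)|^2\big\}.$$

For $\theta\in\Theta$, the choice $\eta=\theta$ gives $Q(z,\theta)\ge V(\theta)+|z-f(\theta)|^2$, while (16) gives $Q(f(\theta),\theta)=V(\theta)$. So $f(\theta)$ is the unique minimizer of $Q(\cdot,\theta)$.

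For a large integer $M_0$, completing squares gives

$$2Q(z,\theta)-|z|^2+|\theta|^2+M_0=\sup_{\eta\in\Theta}\big\{|z-2f(\eta)|^2+|\theta+p(\eta)|^2+e_\eta\big\}$$

with bounded constants $e_\eta\ge0$. The square root $g(z,\theta)$ of this expression is thus finite and convex. Let

$$K=\{(z,\tau,\theta):|z|\le M,\ |\theta|\le M,\ g(z,\theta)\le\tau\le M'\}.$$

Here the integer $M$ exceeds the suprema of $|\theta|$ and $|f(\theta)|$ on $\Theta$, and the integer $M'$ bounds $g$ for $|z|,|\theta|\le M$.

By Theorem 1, the resulting problem is feasible for $|\theta|\le M$, and its solution minimizes $|z|^2+\tau^2$ over $K_\theta$. Hence $\tau=g(z,\theta)$, and $z$ minimizes $2Q(z,\theta)+|\theta|^2+M_0$. For $\theta\in\Theta$ this gives $z=f(\theta)$. ■

*Corollary 1:*

(a) Every Lipschitz map on $\Theta$ satisfies the conditions of Theorem 2. If $\Theta=[0,1]^m$ and the map is also computable, the data in (iii) can be chosen rational.

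(b) For $\Theta=[0,1]$, the conditions hold if and only if $f\in H^1$, that is, $f$ is absolutely continuous with $f'\in L^2$.

*Proof:* (a) If the integer $l$ is a Lipschitz constant, take $V=l^2|\theta|^2$ and $p=2l^2\theta$. In the computable case, the supremum defining $Q$ may be restricted to rational $\eta$. Then $g^2$ is lower semicomputable and $K$ is effectively closed.

(b) Adding (16) to its counterpart with $\theta$ and $\eta$ exchanged gives

$$|f(\theta)-f(\eta)|^2\le(p(\theta)-p(\eta))(\theta-\eta).$$

Thus, for every partition of $[0,1]$,

$$\sum_i\frac{|f(\theta_{i+1})-f(\theta_i)|^2}{\theta_{i+1}-\theta_i}\le p(1)-p(0).$$

By F. Riesz's criterion [17], boundedness of these sums is equivalent to $f\in H^1$.

Conversely, let $\mathcal M(s)$ be the supremum of the averages of $|f'|$ over subintervals containing $s$. By the Hardy–Littlewood maximal theorem [18], $\mathcal M\in L^2$. Put $p(\theta)=2\int_0^\theta\mathcal M^2$ and $V(\theta)=\int_0^\theta p$. The right side of (16) is $2\int|\theta-s|\mathcal M(s)^2\,ds$, taken over the interval between $\eta$ and $\theta$. On that interval $\mathcal M\ge|f(\theta)-f(\eta)|/|\theta-\eta|$, which proves (16). ■

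Taking $f(\theta)=\theta^2$ contradicts Theorem 4(a) of [1] as stated. The proof there uses a multiplier theorem that requires the positive cone to have an interior point, and the positive cone of an infinite-dimensional $\ell_2$ has none. In our construction every test is inactive, yet the tests together determine the solution.

The next theorem identifies the additional restriction that rational data impose.

*Theorem 3:* Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ have nonempty domain and be bounded above on it.

(a) Up to an additive constant, $F$ is the reduced cost of a problem (1) if and only if

$$F(z)=g(z)^2+\varepsilon|z|^2-M \tag{17}$$

for some $\varepsilon>0$, some $M\in\mathbb R$, and some lower semicontinuous convex $g:\mathbb R^d\to[0,\infty]$.

(b) Up to a computable additive constant, $F$ is the reduced cost of a rational Toeplitz problem if and only if it has the form (17) and is lower semicomputable.

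In both cases one can take $c=0$, $\mathcal P$ a rational multiple of $\mathcal I$, and the operator of Theorem 1 for the dimensions $0$ and $d+1$.

*Proof:* Let $F$ be a reduced cost. For $0<\varepsilon<\alpha/2$ and large $M$, the quadratic $J(x)-\varepsilon|\pi_dx|^2+M$ is nonnegative. Its square root is convex, and partial minimization preserves convexity. This gives (17) with $g$ convex.

Let $F_j$ be the reduced cost when only the constraints at the first $j$ nodes are kept. Then $F_j\uparrow F$. Indeed, if $\sup_jF_j(z)$ is finite, the corresponding minimizers are bounded, and a weak limit point is feasible with cost at most $\sup_jF_j(z)$.

A problem with finitely many linear constraints reduces, by orthogonal projection in the $\mathcal P$ inner product, to a finite-dimensional strictly convex QP. It therefore has no duality gap. Consequently,

$$F(z)=\sup_{y,\mu}\Big\{\langle\mu,z\rangle-\langle y,b\rangle-\tfrac12\langle e,\mathcal P^{-1}e\rangle\Big\},\qquad e=c+\mathcal G^*y-\pi_d^*\mu,$$

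where $\mu$ is rational and $y\ge0$ is rational and finitely supported. So $F$, and hence $g$, is lower semicontinuous. For a rational Toeplitz problem, fix rational bounds on the spectrum of $\mathcal P$. A Neumann series then computes $\langle e,\mathcal P^{-1}e\rangle$ uniformly in $e$, so $F$ is lower semicomputable.

Conversely, assume (17). Decreasing $\varepsilon$ and increasing $M$ adds a nonnegative quadratic to $g^2$ and preserves convexity of $g$. We may thus take both to be rational. Since $F$ is bounded above on its domain, this domain is bounded, and $g/\sqrt\varepsilon$ is bounded on it by an integer $T$. The set

$$K=\{(z,\tau):g(z)/\sqrt\varepsilon\le\tau\le T\}$$

is nonempty, compact and convex. With $\mathcal P=(2\varepsilon/\nu)\mathcal I$, Theorem 1 gives the reduced cost $F+M+\varepsilon\kappa/\nu$.

A point lies outside $K$ exactly when $\tau\notin[0,T]$ or $\varepsilon(\tau^2+|z|^2)-M<F(z)$. So $K$ is effectively closed if $F$ is lower semicomputable, and Theorem 1(c) applies. ■

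*Corollary 2:* There is a feasible rational Toeplitz problem with $\mathcal P=\mathcal I$, $c=0$ and onto active rows for which $\pi_1\bar x$ is not computable. If $\bar x^{(j)}$ solves the problem with only the constraints at the first $j$ nodes, then no computable sequence tending to zero bounds $|\pi_1\bar x^{(j)}-\pi_1\bar x|$.

*Proof:* By Specker's theorem [15], some increasing computable sequence of rationals has a noncomputable limit $t\in(0,1)$. The set $K=[t,1]$ is effectively closed, and Theorem 1 gives $\pi_1\bar x=t$. Each $\bar x^{(j)}$ solves a finite rational QP and can be computed exactly. A computable error bound tending to zero would therefore compute $t$. ■

We close with a condition that restores formula (2).

*Proposition 1:* Suppose that the rows active at $\bar x$ form an onto operator $\tilde{\mathcal G}$. If the vectors $\zeta\in\ker\tilde{\mathcal G}$ with $\mathcal G\zeta$ finitely supported are dense in $\ker\tilde{\mathcal G}$, then (2) holds. This is the case whenever $\mathcal G$ itself is onto.

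*Proof:* For such $\zeta$, the points $\bar x\pm t\zeta$ are feasible for small $t$, so $\mathcal P\bar x+c\perp\zeta$. By density, $\bar x$ minimizes $J$ subject to $\tilde{\mathcal G}x=\tilde b$, which is (2).

If $\mathcal G$ is onto, let $\mathcal G^\dagger$ be a bounded right inverse, and let $\mathcal E_j$ set the first $j$ nodes to zero. For $\zeta\in\ker\tilde{\mathcal G}$, the vectors $\zeta-\mathcal G^\dagger\mathcal E_j\mathcal G\zeta$ have the required form and converge to $\zeta$. ■

Even in this case, the solution need not be affine on any interval.

*Example 1:* On $\ell_2(\mathbb Z)$ with three entries per node, define

$$(\mathcal Ba)_k=\big(\tfrac13a^1_{k-1},\ \tfrac23a^2_{k-1}-\tfrac19a^1_{k-1},\ \tfrac34a^3_{k+1}+\tfrac19a^2_k\big),\qquad e_k=(3,\theta,0)\,\delta_k.$$

Then $\|\mathcal B\|\le\frac34+\frac19=\frac{31}{36}$. Following the usual conversion of a complementarity problem to a QP [19], we minimize

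$$\|z-\mathcal Ba-e\|^2+\tfrac15\big(\|a\|^2-\|z\|^2\big)\quad\text{subject to}\quad -a\le z\le a.$$

The constraint operator is invertible. The quadratic part of the cost equals

$$\tfrac45\|z-\tfrac54\mathcal Ba\|^2+\tfrac15\|a\|^2-\tfrac14\|\mathcal Ba\|^2,$$

which is positive definite. The cost is nonnegative on the feasible set. It vanishes when $a$ is the entrywise absolute value of $z$ and $z=\mathcal Ba+e$, and this contraction equation has a unique solution.

For $|\theta|\le1$ and $k\ge0$, the solution has $z^1_k=3^{1-k}$ and $z^2_k=(2/3)^kt_k$, where

$$t_0=\theta,\qquad t_{k+1}=|t_k|-2^{-k-1},\qquad |t_k|\le2^{-k}.$$

Summing the identity $t_k^2-t_{k+1}^2=2^{-k}|t_k|-4^{-k-1}$, a form of the expansion in [9], gives

$$z_0^3=\tfrac19\sum_{k\ge0}2^{-k}|t_k|=\tfrac19\big(\theta^2+\tfrac13\big).$$

The parameter enters through $c$. Translating the variable by $\mathcal P^{-1}c$ moves it into $b$ and changes the solution only by an affine function.

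## VII. CONCLUSIONS

For given dimensions, one nearest-neighbor Toeplitz operator realizes every compact convex set as a feasible set, with data at a single node. On compact sets interior to the feasible parameter range, its solution maps are those of arbitrary quadratic programs with positive definite cost. On the half-line, each of them is attained within one critical region whose active rows are onto. For reduced costs that are bounded on their domains, rational data add only the requirement of lower semicomputability, up to a computable constant.

The block size depends on a universal counter machine, and we have not tried to minimize it. It remains open which solution maps occur when the whole Toeplitz constraint operator is onto. Example 1 shows that this class is still larger than the piecewise affine one.

## VIII. APPENDIX: PROOF OF LEMMA 4

*Proof:* Encode the state by a standard basis vector, and a counter of value $i$ by $2^{-i}$.

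A *situation* $\varsigma$ consists of a state, a set of vanishing counters, and an input symbol. The pairs $\zeta=(\gamma,\iota)$ in situation $\varsigma$ lie in a box $B_\varsigma=\prod_j[l_j,l_j']$. Its factors are $\{0\}$ or $\{1\}$ for state coordinates, $\{1\}$ or $[0,\frac12]$ for counters, and $\{1\}$ or $\{-1\}$ for the input. In each coordinate, the factors of two boxes either coincide or are at least $1/2$ apart.

Put

$$d_\varsigma(\zeta)=\sum_j\Big[\big(\zeta^j-l_j'-\tfrac14\big)^++\big(l_j-\tfrac14-\zeta^j\big)^+\Big].$$

None of these arguments vanishes on any box. Moreover, $d_\varsigma=0$ near $B_\varsigma$, and $d_\varsigma\ge1/4$ on the other boxes.

In situation $\varsigma$, one step of the machine is an invertible affine map $\Phi_\varsigma$ of $\gamma$. It translates the state part by a difference of basis vectors and multiplies each counter coordinate by $\frac12$, $1$ or $2$. Its entries are nonnegative on $B_\varsigma$ and at most $2$ on every box. Define

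$$\Phi(\zeta)=\sum_\varsigma\big(\Phi_\varsigma(\gamma)+\mathbf 1-20\,d_\varsigma(\zeta)\mathbf 1\big)^+-\mathbf 1.$$

On $B_\varsigma$, the arguments in the term $\varsigma$ are at least $1$, and those in all other terms are at most $-2$. Hence $\Phi=\Phi_\varsigma$ near $B_\varsigma$.

Let $n$ list first the positive parts occurring in the $d_\varsigma$, and then those in $\Phi$. This gives the stated form, with $L$ strictly lower triangular and $\Phi=Cn+\beta_2$, and proves (a) and (b).

Since no argument vanishes, $n=D\phi$ holds locally. The Jacobian of $\Phi$ in $\gamma$ is therefore $C(I-DL)^{-1}DA$. It is also the linear part of $\Phi_\varsigma$, which proves (c).

Only the rows of $L$ belonging to the second group of entries of $n$ are nonzero. Multiplying these entries by a small positive rational, and compensating in $C$, gives $\|L^T\|_\infty\le1/6$. Finally, translate $\gamma$ so that the initial configuration is $0$. Neither change affects (a)–(c). ■
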